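# A Fourth-Root Barrier for the CCMLE Uncertainty Bonus in Drifting Two-Outcome Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ornik and Topcu proposed to control an unknown time-varying Markov decision process by computing a maximum likelihood model under a bound $\varepsilon$ on the change per step, and adding $\beta$ times the uncertainty of that model to the reward. They left open what this policy guarantees and how to choose $\beta$. We answer both questions for the one-step policy on bandits with a fixed number $K\ge3$ of two-outcome arms, for small $\varepsilon$ and runs of length at least $1/\varepsilon$. The worst-case regret per step has order $\min\{1,\,1/\beta+\beta\sqrt\varepsilon\}$, with no logarithmic factors. The best multiplier therefore gives $\varepsilon^{1/4}$, while the minimax order is $\varepsilon^{1/3}$. Reshaping the bonus does not help: on one three-armed bandit, every monotone index of the estimated reward and the uncertainty has regret of order at least $\varepsilon^{1/4}$. The cause is that deterministic transitions appear more uncertain than noisy ones. If the agent deliberately flips each observation with probability $1/4$, the same method attains the order $\varepsilon^{1/3}$.

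## 1. Introduction

An agent in a slowly changing environment can never stop exploring, because everything it learns goes out of date. Ornik and Topcu (2021) addressed this difficulty for time-varying Markov decision processes (TVMDPs) whose transition probabilities change by at most a known amount per step. Their *change-conscious maximum likelihood estimate* (CCMLE) is a most likely model among those that obey this bound. They measure its *uncertainty* $U$ by how far one more observation could move it, and they add $\beta U$ to the reward. The method needs neither a window length nor restarts. Its authors left open whether the policy has any performance guarantee, and which $\beta$ to use.

This paper settles both questions for the one-step policy on bandits with two outcomes per arm and a constant drift bound $\varepsilon$. The answer rests on a defect of $U$. An arm that has always produced the same outcome has uncertainty at least $\sqrt\varepsilon$, however often it is pulled. A noisy arm reaches that level of uncertainty with too few pulls to reveal a change of size $\varepsilon^{1/4}$. A monotone rule must either keep pulling the first arm or neglect the second.

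The closest earlier work is as follows.

- **Minimax regret.** For $K$ arms with rewards in $[0,1]$ and total variation at most $V\in[1/K,T/K]$, Besbes et al. (2019) attain regret $O((VK\log K)^{1/3}T^{2/3})$ over $T$ steps. For fixed $K$, this is $O(\varepsilon^{1/3})$ per step in our setting. Krishnamurthy and Gopalan (2021) show that this order is optimal under a per-step bound. Our lower bound borrows their environments with temporary bumps, but is of a larger order.
- **Planning with the CCMLE.** Musavi and Ornik (2026) bound the regret of a related planner in terms of its estimation errors and bonuses. We bound such quantities themselves in terms of $\varepsilon$ and $\beta$.
- **Time-invariant bonuses.** For $\varepsilon=0$, Ornik and Topcu show that $U$ is comparable to the inverse-count bonus of Kolter and Ng (2009). The latter authors show that such a bonus can settle on a suboptimal action. Our term $1/\beta$ is a counterpart of that effect under drift.

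The paper is arranged as follows.

- Section 2 defines the policies and their regret.
- Section 3 represents the CCMLE by a moving curve.
- Section 4 studies the uncertainty of one arm under an arbitrary policy.
  - Proposition 3 exhibits the floor $\sqrt\varepsilon$.
  - Theorems 4 and 5 bound the estimation error and the uncertainty.
- Section 5 contains the main results.
  - Theorem 7 is the lower bound for all monotone indices.
  - Theorem 9 gives the order of the regret for every $\beta$.
  - Corollary 10 recovers the minimax order by adding noise.
- Appendix A contains the proofs omitted from the text.

*Notation.* We write $s_+=\max\{s,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout, $0<\varepsilon\le10^{-4}$ and $T\ge1/\varepsilon$.

## 2. Problem Statement

At each time $t=0,1,\dots$, the agent pulls one of $K$ arms. Arm $a$ produces an outcome $Y_t\in\{0,1\}$, which equals $1$ with probability $p_{a,t}$ independently of the past. It pays $b_a+d_aY_t$, where $b_a\in[-1,1]$ and $d_a\in[0,1]$ are known. Some arms may be *known*, meaning that $p_{a,t}\equiv0$ and the agent is told so. These data define a *bandit*. An *environment* is a deterministic choice of the remaining probabilities with $|p_{a,t+1}-p_{a,t}|\le\varepsilon$.

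If every $d_a=1$, this is a two-state TVMDP. Action $a$ in the first state pays $b_a$ and leads with probability $p_{a,t}$ to the second state, which pays $1$ and sends the agent back. As in the bandit example of Ornik and Topcu, the return takes no additional time.

Let $\mu_{a,t}=b_a+d_ap_{a,t}$. The *regret* of a policy that pulls $a_0,a_1,\dots$ is
$$\frac1T\,\mathbb E\sum_{t<T}\Big(\max_a\mu_{a,t}-\mu_{a_t,t}\Big).$$
Its supremum over environments is denoted by $R_T$. Clearly $R_T\le3$.

Fix an unknown arm and drop its index. Put $\ell_1(z)=-\log z$ and $\ell_0(z)=-\log(1-z)$. For $z\in[0,1]$, let
$$F_t(z)=\min\Big\{\sum_{\text{pulls }s<t}\ell_{Y_s}(q_s)\ :\ q_0,\dots,q_t\in[0,1],\ |q_{s+1}-q_s|\le\varepsilon,\ q_t=z\Big\}.$$
The CCMLEs of $p_t$ form the interval $I_t=\operatorname{argmin}F_t$. If outcome $y$ were observed at time $t$, the estimate would become the unique minimizer $x_t^y$ of $F_t+\ell_y$. Section 3 shows that $I_t\subseteq[x_t^0,x_t^1]$.

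The uncertainty of Ornik and Topcu is the largest Euclidean distance from a current estimate of the outcome distribution to another current estimate or to an updated one. Here it equals
$$U_t=\sqrt2\,\max\{x_t^1-\min I_t,\ \max I_t-x_t^0\}.$$
Writing $w_t=x_t^1-x_t^0$, we obtain
$$w_t/\sqrt2\le U_t\le\sqrt2\,w_t.\tag{1}$$
For a known arm, we set $I_t=\{0\}$ and $x_t^0=x_t^1=U_t=0$.

An *index policy* pulls an arm that maximizes
$$\Theta(b_a+d_ax_{a,t},\,U_{a,t}),\qquad x_{a,t}\in I_{a,t},$$
where $\Theta$ is strictly increasing in its first argument and nondecreasing in its second. The function $\Theta$ is common to all arms and times, but may depend on $\varepsilon$ and on the bandit. The choice of $x_{a,t}$ and the breaking of ties may depend arbitrarily on the past. The one-step policy of Ornik and Topcu, denoted by $\pi_\beta$, has $\Theta(\mu,U)=\mu+\beta U$.

**Problem 1.** *Determine the worst-case regret of $\pi_\beta$ as a function of $\beta$ and $\varepsilon$, and decide whether another index policy does better.*

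## 3. Geometry of the Estimate

The function $F_t$ is convex. Consider the graph of its subdifferential,
$$\Gamma_t=\{(z,v)\ :\ z\text{ minimizes }x\mapsto F_t(x)-vx\text{ on }[0,1]\}.$$
This is a connected curve, nondecreasing in both coordinates, that meets every horizontal line. We equip it with two measures: horizontal length $dz$ and vertical length $dv$. For almost every $z\in(0,1)$, the curve has a height $f(z)=F_t'(z)$ and a slope $f'(z)\ge0$.

To obtain $F_{t+1}$ from $F_t$, one first adds $\ell_{Y_t}$ if the arm is pulled (the *observation step*). One then replaces the resulting function $G$ by $z\mapsto\min_{|z'-z|\le\varepsilon}G(z')$ (the *drift step*). Following the derivative through such steps is a known algorithmic device in Lipschitz regression (Agarwal et al., 2010).

**Lemma 2.** *The two steps act on the curve as follows.*

(a) *Observing $y$ moves $(z,v)$ to $(z,v+\ell_y'(z))$ and deletes the points with $\ell_y(z)=\infty$. It preserves $dz$ and increases $f'$ by $\ell_y''\ge1$. The resulting vertical measure is the image of $dv+\ell_y''(z)\,dz$.*

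(b) *A drift step moves each point with $v\ne0$ horizontally by $\varepsilon\operatorname{sgn}v$, stopping at the boundary of $[0,1]$. It extends the segment at height $0$ by $\varepsilon$ on each side, within $[0,1]$. It preserves $dv$.*

We call the points added in (b) *new*. They have horizontal length at most $2\varepsilon$. Almost every other $z\in(0,1)$ is the translate by $\varepsilon\operatorname{sgn}f$ of an earlier point, and inherits its $f$ and $f'$.

The optimality conditions for $x_t^0$ and $x_t^1$ read
$$\Big(x_t^0,\,-\frac1{1-x_t^0}\Big)\in\Gamma_t,\qquad\Big(x_t^1,\,\frac1{x_t^1}\Big)\in\Gamma_t.\tag{2}$$
By monotonicity, every point of $\Gamma_t$ with $|v|<1$ has $z\in[x_t^0,x_t^1]$. In particular, $I_t\subseteq[x_t^0,x_t^1]$.

Before the first pull, $w_t=1$. If $s$ is the last pull before $t$, then $I_t$ consists of the points of $[0,1]$ within $\varepsilon(t-s)$ of $x_s^{Y_s}$. Hence
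$$w_t\ge\min\{1,\varepsilon(t-s)\},\qquad x_s^0\le x_t^1.\tag{3}$$

## 4. Uncertainty and Estimation Error

We begin with the example that drives the lower bound.

**Proposition 3.** *If an unknown arm has never produced outcome $1$ before time $t$, then $U_t\ge\sqrt\varepsilon$.*

**Proof.** The lowest admissible path is optimal in the definition of $F_t$, so
$$F_t(z)=-\sum_{\text{pulls }s<t}\log\big(1-(z-\varepsilon(t-s))_+\big).$$
In particular, $0\in I_t$. Let $0<z<\sqrt{\varepsilon/2}$. At most $z/\varepsilon$ terms have a nonzero right derivative at $z$, and each such derivative is at most $2$. The right derivative of $F_t+\ell_1$ is therefore at most $2z/\varepsilon-1/z<0$. Thus $x_t^1\ge\sqrt{\varepsilon/2}$ and $U_t\ge\sqrt\varepsilon$. ∎

The next two theorems hold for every unknown arm, every environment and every non-anticipating policy. Let $\mathcal T$ be the set of times $t<T$ at which the arm is pulled.

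**Theorem 4.** (a) *With the convention $0/0=0$,*
$$\mathbb E\sum_{t\in\mathcal T}\left[\frac{(p_t-x_t^0)_+^3}{\min\{p_t,1-x_t^0\}}+\frac{(x_t^1-p_t)_+^3}{\min\{1-p_t,x_t^1\}}\right]\le C\varepsilon T.$$
(b) *For every $\alpha\ge1$,*
$$\mathbb E\sum_{t<T}(p_t-x_t^0-6\alpha w_t)_+\le CT/\alpha.$$

Part (b) takes the place of a confidence bound. It says that the estimate plus a bonus falls short of the truth by $O(1/\alpha)$ on average over all times, including those at which the arm is neglected.

**Theorem 5.** *For $0<u\le1$, let $N(u)=\mathbb E\,|\{t\in\mathcal T:w_t\ge u\}|$.*

(a) *In every environment, $N(u)\le C\varepsilon T/u^2$.*

(b) *If $p_t\in[1/4,3/4]$ for all $t$, then $N(u)\le C\varepsilon T/u^{3/2}$.*

By (b), a noisy arm pulled at every step has average uncertainty $O(\varepsilon^{2/3})$. This is of smaller order than the floor in Proposition 3.

## 5. Regret of Control Policies

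### 5.1 Lower Bound for Every Index

For $\varepsilon\le\delta\le1/10$, let $\mathcal B_\delta$ be the three-armed bandit with
$$(b_1,b_2,b_3)=(1/2,\ 0,\ 1/2-\delta),\qquad d_1=d_2=d_3=1,$$
in which only arm 1 is known. It extends to any $K\ge3$ by adding known arms with $b_a=0$, which an index policy never pulls.

**Proposition 6.** *Consider an index policy on $\mathcal B_\delta$.*

(a) *If $\Theta(1/2-\delta,\sqrt\varepsilon)>\Theta(1/2,0)$, then the regret equals $\delta$ in some time-invariant environment.*

(b) *If $\Theta(1/2-\delta,\delta^2)\le\Theta(1/2,0)$, then $R_T\ge c\delta$. Moreover, in some fixed environment the upper limit of the regret as $T\to\infty$ is at least $c\delta$.*

For $\delta=\varepsilon^{1/4}$, the two hypotheses are complementary. This proves the following result.

**Theorem 7.** *On $\mathcal B_\delta$ with $\delta=\varepsilon^{1/4}$, every index policy has $R_T\ge c\,\varepsilon^{1/4}$. The same bound holds for the upper limit of its regret in some fixed environment.*

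The theorem covers square-root, truncated and thresholded bonuses, even when they are tuned to $\varepsilon$ and to the rewards.

**Remark 8.** The example adapts to any fixed planning horizon $H$. Insert $H$ known deterministic steps with zero reward after each pull, keeping the two possible outcomes of a pull known to the agent. The planner then sees one pull at a time and acts as an index policy with drift bound $(H+1)\varepsilon$. For small $\varepsilon$, its worst-case long-run regret per step is at least $c(H+1)^{-3/4}\varepsilon^{1/4}$.

### 5.2 Choice of the Multiplier

**Theorem 9.** *Let $\beta>0$.*

(a) *On every $K$-armed bandit, $\pi_\beta$ has $R_T\le C\min\{1,\ K/\beta+\beta\sqrt{K\varepsilon}\}$.*

(b) *On some $\mathcal B_\delta$, it has $R_T\ge c\min\{1,\ 1/\beta+\beta\sqrt\varepsilon\}$.*

(c) *If all unknown probabilities stay in $[1/4,3/4]$, its regret is at most $C\big(K/\beta+\beta(K\varepsilon)^{2/3}\big)$.*

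For fixed $K\ge3$, parts (a) and (b) match. The multiplier that is best in the worst case has order $\varepsilon^{-1/4}$, and Theorem 7 is sharp.

### 5.3 Recovering the Minimax Order

Part (c) shows that the loss disappears when every unknown arm is noisy. The agent can arrange this itself by randomized response (Warner, 1965). Set $d_a=0$ for the known arms, which does not change their rewards.

**Corollary 10.** *Suppose the agent flips each outcome independently with probability $1/4$ and computes $x_{a,t}$ and $U_{a,t}$ from the altered outcomes. If it pulls an arm maximizing*
$$b_a+d_a(2x_{a,t}-1/2)+\varepsilon^{-1/3}U_{a,t},$$
*then $R_T\le CK\varepsilon^{1/3}$ on every $K$-armed bandit.*

**Proof.** The altered outcomes have probabilities $1/4+p_{a,t}/2\in[1/4,3/4]$, which satisfy the drift bound. Replacing $b_a$ by $b_a/2-d_a/4$ gives a bandit with means $\mu_{a,t}/2$. On that bandit the agent runs $\pi_\beta$ with $\beta=\varepsilon^{-1/3}/2$, so Theorem 9(c) applies. ∎

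## 6. Conclusions

For two-outcome bandits with a fixed number $K\ge3$ of arms, the one-step uncertainty bonus can achieve worst-case regret of order $\varepsilon^{1/4}$, and no monotone index built on the same quantities does better. Discarding information improves the order to the optimal $\varepsilon^{1/3}$, because it prevents deterministic transitions from appearing uncertain.

These results concern rates as $\varepsilon\to0$. The constant in Theorem 7 is very small, so they do not contradict the favorable simulations of Ornik and Topcu. We have not determined the sharp dependence on $K$. We also do not treat the forgetful CCMLE, or actions with three or more possible outcomes, where $U$ is also sensitive to outcomes that never occur and the rate may differ.

## Appendix A. Proofs

**Proof of Lemma 2.** Part (a) is the sum rule for subdifferentials, since $\ell_y$ is smooth wherever it is finite.

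For (b), extend $G$ by $+\infty$ outside $[0,1]$ and first apply the drift step on all of $\mathbb R$. The minimizers of the resulting function minus $vz$ are the sums $z'+s$, where $z'$ minimizes $G(z')-vz'$ and $s\in[-\varepsilon,\varepsilon]$ maximizes $vs$. Restricting this convex function to $[0,1]$ projects its set of minimizers onto $[0,1]$. ∎

Theorem 4 follows from one potential inequality. Write $P_z(1)=z$ and $P_z(0)=1-z$. For the current probability $p$ and a point $(z,v)$ of the curve, put
$$D=(p-z)_+,\qquad M=\exp\big((p-z)v/2\big),\qquad h=\frac12\sum_{y}\Big(\sqrt{P_p(y)}-\sqrt{P_z(y)}\Big)^2.$$
The weight $M$ is a linearized form of the classical square-root likelihood ratio supermartingale.

**Lemma 11.** *Let $\alpha\ge1$, and define*
$$\Lambda_t=\int_{\Gamma_t}hM\,(dz+D^2dv),\qquad g_t=(p_t-x_t^1-\alpha w_t)_+\,\mathbf 1\{x_t^0>\alpha w_t\}.$$
*Then*
$$\mathbb E\sum_{t\in\mathcal T}\Lambda_t+\alpha\varepsilon\,\mathbb E\sum_{t<T}g_t\le C\varepsilon T.$$

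**Proof.** Call two points $(z,v)$ and $(z',v')$ of the curve a *pair* if $v<v'<v+1$. Then $z\le z'$. Primes denote values at the second point. Put
$$m=\min\{\alpha(z'-z),\,z\},\qquad\rho=(p-z'-m)_+,$$
so that $\rho\le D'\le D$. Define
$$\Phi_1=\int M\,dz,\qquad\Phi_2=\int D^2M\,dv,\qquad\Phi_3=\iint_{\text{pairs}}\rho^2\min\{M,M'\}\,dv\,dv',$$
and let $\Phi=61\Phi_1+\Phi_2+\Phi_3\ge0$. Since $F_0=0$, initially $\Phi_1=1$ and $\Phi_3\le\Phi_2=2p_0$. Thus $\Phi\le65$ at time $0$.

*Observation step.* Let $r_y=P_p(y)/P_z(y)$. We have $(p-z)\ell_y'(z)=1-r_y$ and $\ell_y''=(\ell_y')^2$. Observing $Y$ therefore multiplies $M$ by $\exp((1-r_Y)/2)$, read as $0$ at a deleted point. The elementary inequalities
$$e^{(1-r)/2}\le r^{-1/2},\qquad r(1+\sqrt r)^2e^{(1-r)/2}\le2(r+r^2)e^{(1-r)/2}\le10$$
give
$$\mathbb E\,e^{(1-r_Y)/2}\le1-h,\qquad\mathbb E\big[(p-z)^2\ell_Y''(z)\,e^{(1-r_Y)/2}\big]\le20h.\tag{4}$$
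The first bound holds on $[0,1]$ and the second on $(0,1)$.

Let $A=\int hM\,dz$. By (4) and Lemma 2(a), the expected change of $\Phi_1$ is at most $-A$. That of $\Phi_2$ is at most $20A-\int hD^2M\,dv$.

For $\Phi_3$, split the resulting vertical measure into the inherited part $dv$ and the added part $\ell_Y''\,dz$. The step preserves the order along the curve and can only increase height differences. Hence, up to a null set, two inherited points that form a pair afterwards also formed one before, with the same $\rho$. By (4) and concavity of the minimum, such pairs contribute at most the previous $\Phi_3$ in expectation.

Every other pair contains an added point. Its integrand is at most the updated $D^2M$ at that point, and the partner ranges over vertical length $2$. By (4), these pairs contribute at most $40A$ in expectation.

Altogether, a pull at time $t$ decreases $\Phi$ by at least $\Lambda_t$ in conditional expectation.

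*Drift step.* Tildes denote values after the step, with $\tilde p=p_{t+1}$. A point translated by $\varepsilon\operatorname{sgn}v$ has $\tilde M\le M$, because $|\tilde p-p|\le\varepsilon$. New points have $\tilde M=1$. Hence $\Phi_1$ increases by at most $2\varepsilon$.

Suppose $v>0$. Then $\tilde D\le D$, so the integrand $D^2e^{Dv/2}$ of $\Phi_2$ does not increase. If a pair with $v>0$ has $\tilde\rho>0$, then $\tilde z'<1$, so both points moved right by exactly $\varepsilon$. Then $M$, $M'$ and $p-z'$ do not increase, and $m$ does not decrease. Thus the integrand of $\Phi_3$ does not increase either.

Suppose $v<0$, and let $k=|v|/2$. Whenever $\rho>0$, we have $M=e^{-kD}\le M'$. The integrand of $\Phi_3$ is therefore $\rho^2e^{-kD}$, both before and after the step.

We claim that $\tilde m\ge m-\varepsilon$. If $z\ge\varepsilon$, then $\tilde z=z-\varepsilon$ and $\tilde z'-\tilde z\ge z'-z$. If $z<\varepsilon$, then $m<\varepsilon$. The claim follows in both cases. Consequently $\tilde\rho\le\min\{\tilde D,\rho+3\varepsilon\}$. Since also $D\le\tilde D+2\varepsilon$,
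$$\begin{aligned}
\tilde\rho^2e^{-k\tilde D}-\rho^2e^{-kD}
&\le e^{-k\tilde D}\big[\tilde\rho^2(1-e^{-2k\varepsilon})+e^{-2k\varepsilon}(\tilde\rho^2-\rho^2)\big]\\
&\le\varepsilon\tilde D\,(2k\tilde D+6)\,e^{-k\tilde D}\\
&\le6\varepsilon\tilde D\,e^{-|v|\tilde D/4}.
\end{aligned}\tag{5}$$
The same computation with $D$ in place of $\rho$ applies to $\Phi_2$.

As a function of $v$, $\tilde D$ is nonincreasing, so $|v|\tilde D(v)\ge\int_v^0\tilde D$. Substituting $s=\int_v^0\tilde D$ shows that the last expression in (5) has integral at most $24\varepsilon$ over $v<0$. Hence each of $\Phi_2$ and $\Phi_3$ increases by at most $24\varepsilon$.

Finally, suppose $g_{t+1}>0$, and consider the pairs with $v<0<v'$. They have measure $1/2$. By (2), both points end in $[x_{t+1}^0,x_{t+1}^1]\subset(0,1)$. Therefore $\tilde z=z-\varepsilon$ and $\tilde z'=z'+\varepsilon$. Since $\alpha w_{t+1}<x_{t+1}^0$,
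$$\tilde m=\alpha(\tilde z'-\tilde z)\ge m+2\alpha\varepsilon.$$
It follows that $\tilde\rho\ge g_{t+1}$ and $\rho\ge\tilde\rho+2\alpha\varepsilon$. Moreover, $M\ge\tilde M\ge e^{-1/2}$. On these pairs, we may thus replace (5) by a decrease of at least $2\alpha\varepsilon g_{t+1}$.

In all cases, the drift step changes $\Phi$ by at most $170\varepsilon-\alpha\varepsilon g_{t+1}$. Summing over time and using $g_0=0$ and $\varepsilon T\ge1$ proves the lemma. ∎

**Proof of Theorem 4.** (a) Suppose $\theta=p_t-x_t^0>0$. The first point in (2) has $|v|\le1/\theta$. Starting there, follow $\Gamma_t$ downwards along an arc of measure $\theta$ with respect to $dz+\theta^2dv$. On this arc,
$$\theta\le D\le2\theta,\qquad|v|\le2/\theta,\qquad M\ge e^{-2}.$$
Also, $h$ is at least its value at $x_t^0$, which is at least $\theta^2/(8\min\{p_t,1-x_t^0\})$. So $\Lambda_t$ is at least a constant times the first summand in (a), and Lemma 11 bounds the sum of these summands. Exchanging the names of the outcomes bounds the second summand.

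(b) At times with $x_t^0>\alpha w_t$, the summand is at most $g_t$. By Lemma 11, these times contribute at most $CT/\alpha$.

Consider any other time $t$ with a positive summand. Then $x_t^0\le\alpha w_t<p_t/6$. In particular $w_t<1$, so there is a last pull $s<t$. By (3),
$$p_s\ge p_t-w_t\ge\frac56p_t,\qquad t-s\le\frac{p_s}{5\alpha\varepsilon},\qquad x_s^0\le x_t^1\le2\alpha w_t\le\frac{p_s}2.$$
The summand at $t$ is at most $p_t\le6p_s/5$. All such times that share the same $s$ therefore contribute at most $p_s^2/(\alpha\varepsilon)$. The first summand of (a) at time $s$ is at least $p_s^2/8$. By (a), these times also contribute at most $CT/\alpha$ in expectation. ∎

**Proof of Theorem 5.** (a) Divide time into blocks of length $\lceil u/(20\varepsilon)\rceil$. There are at most $1+20\varepsilon T/u$ blocks. Within a block, $p_t$ and the horizontal position of each point of the curve change by at most $u/20$.

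Fix a block, and let $\bar p$ be the probability at its first time. By symmetry, assume $\bar p\le1/2$. Consider a pull in the block with $w_t\ge u$, and write $x=x_t^1\ge u$.

If $p_t\le0.9x$, the summand in Theorem 4(a) is at least $u^2/1000$. The expected number of such pulls over all blocks is at most $C\varepsilon T/u^2$.

Otherwise $\bar p\ge0.85x\ge0.85u$. Then $x\le1.2\bar p\le0.6$, and $p_s\ge\bar p/2$ throughout the block. Let $J_t$ count the outcomes $1$ observed in the block before $t$. Apart from length at most $u/10$, the points of $[x_t^0,x]$ descend from points present at the start of the block. These stayed in $(0,2x]$, so each outcome $1$ added at least $(2x)^{-2}$ to their slope. By (2),
$$\frac{0.9uJ_t}{4x^2}\le\int_{x_t^0}^{x}f'(z)\,dz\le\frac1x+\frac1{1-x_t^0}\le\frac{2.5}x.$$
Hence $J_t\le14\bar p/u$.

The pulls in this block made while $J_t\le14\bar p/u$ produce at most $14\bar p/u+1$ outcomes $1$. Each produces one with conditional probability at least $\bar p/2$. Their expected number is thus at most $28/u+2/\bar p\le31/u$. Summing over blocks proves (a).

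(b) Since $N$ is nonincreasing, we may assume $\Delta=\sqrt u\le1/16$. By Theorem 4(a), the expected number of pulls with $[x_t^0,x_t^1]\not\subseteq[p_t-\Delta,p_t+\Delta]$ is at most $C\varepsilon T/\Delta^3$. Call the other pulls with $w_t\ge\Delta^2$ *marked*.

We count them by a smoothed form of Tanaka's argument for the local time of a random walk. Put
$$\chi(s)=\min\{1,(2-|s|/\Delta)_+\},\qquad\psi(v)=\exp\big(-\Delta\sqrt{1+v^2}\big),$$
and
$$\Psi=\int_0^1\chi(z-p)\,\psi(f(z))\,e^{-100\Delta^2f'(z)}\,dz\in[0,1].$$

In a drift step, the new points add at most $2\varepsilon$ to $\Psi$. The other points keep $f$ and $f'$. Their factor $\chi$ increases by at most $2\varepsilon/\Delta$, and only on a set of length at most $4\Delta$. So $\Psi$ increases by at most $10\varepsilon$.

For an observation step, let $|z-p|\le2\Delta$ and $\eta=\ell_Y'(z)$. Then $z\in[1/8,7/8]$, and
$$1\le|\eta|\le8,\qquad|\mathbb E\eta|=\frac{|z-p|}{z(1-z)}\le19\Delta.$$
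We have $|\psi'|\le\Delta\psi$ and $\psi''\le\big(\Delta^2-\Delta(1+v^2)^{-3/2}\big)\psi$. Also $\psi(v+s)\le2\psi(v)$ for $|s|\le8$. Taylor's formula gives
$$\mathbb E\,\psi(v+\eta)\le(1+100\Delta^2)\psi(v)-c\Delta\,\mathbf 1\{|v|\le8\}.$$
The slope $f'$ increases by at least $1$, so the exponential factor in $\Psi$ cancels the factor $1+100\Delta^2$. Thus no pull increases the conditional expectation of the integrand at any $z$.

At a marked pull, $\chi=1$ and, by (2), $|f|\le8$ on $(x_t^0,x_t^1)$. The integral of $f'$ over this interval is at most $16$, so $f'\le32/\Delta^2$ on a subset of length at least $\Delta^2/2$. A marked pull therefore decreases $\Psi$ by at least $c\Delta^3$ in conditional expectation. The expected number of marked pulls is at most $(1+10\varepsilon T)/(c\Delta^3)$. ∎

**Proof of Proposition 6.** In both parts, take $p_{3,t}\equiv0$.

(a) Take $p_{2,t}\equiv1/2-\delta$. By Proposition 3, the index of arm 3 always exceeds that of arm 1. The agent never pulls arm 1, and both other arms have mean $1/2-\delta$.

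(b) Let $L=\lceil3\delta/\varepsilon\rceil$, and divide time into epochs of length $3L\le1/\varepsilon$. Independent fair coins declare each epoch *flat* or *raised*. In a flat epoch, $p_{2,t}=1/2-2\delta$. At step $i=0,\dots,3L-1$ of a raised epoch,
$$p_{2,t}=\frac12-2\delta+3\delta\min\Big\{\frac iL,\ 1,\ \frac{3L-i}L\Big\}.$$
Every realization obeys the drift bound and stays in $[1/4,3/4]$. The number $n$ of complete epochs before time $T$ satisfies $T\le6Ln$. Since $L\le4\delta/\varepsilon$, this gives $\varepsilon T\le24\delta n$.

If $x_{2,t}<1/2-\delta$ and $U_{2,t}\le\delta^2$, then by hypothesis arm 2 has a strictly smaller index than arm 1. By (1), each pull of arm 2 in a flat epoch thus has
$$x_{2,t}^1-p_{2,t}\ge\delta\qquad\text{or}\qquad w_{2,t}\ge\delta^2/\sqrt2.$$
For every realization of the coins, Theorems 4(a) and 5(b) bound the expected number of these pulls by $C\varepsilon T/\delta^3\le Cn/\delta^2$.

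Let $N_j$ count the pulls of arm 2 in epoch $j$. Let $Q_j$ and $Q_j'$ be the laws of the earlier coins and of the history through epoch $j$, given that this epoch is flat and raised, respectively. Averaging over the coins gives
$$\frac1n\sum_{j=1}^n\mathbb E_{Q_j}N_j\le\frac C{\delta^2}.\tag{6}$$
The two laws differ only through the pulls of arm 2 in epoch $j$. The chain rule for relative entropy and the bound $\mathrm{KL}(P_p\|P_q)\le(p-q)^2/(q(1-q))$ give
$$\mathrm{KL}(Q_j\|Q_j')\le48\delta^2\,\mathbb E_{Q_j}N_j.$$

In a flat epoch with $N_j\ge L/2$, the gaps $\max_a\mu_{a,t}-\mu_{a_t,t}$ sum to at least $\delta L$. In a raised epoch with $N_j<L/2$, they sum to at least $\delta L/2$. The Bretagnolle–Huber inequality states that $Q(E)+Q'(E^c)\ge\frac12\exp(-\mathrm{KL}(Q\|Q'))$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). The regret averaged over the coins is therefore at least
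$$\frac1T\sum_{j=1}^n\frac{\delta L}8\exp\big(-48\delta^2\,\mathbb E_{Q_j}N_j\big)\ge c\delta,$$
by (6) and Jensen's inequality. Hence $R_T\ge c\delta$.

The law of the coins does not depend on $T$, and the regret is bounded. The reverse Fatou lemma thus gives a realization whose regret has upper limit at least $c\delta$. ∎

**Proof of Theorem 9.** For (a) and (c), we may assume $\beta\ge9$ and $K\varepsilon\le1$, since otherwise the claims follow from $R_T\le3$. The pulled arm has an index at least as large as that of the best arm. By (1),
$$\max_a\mu_{a,t}-\mu_{a_t,t}\le\sum_a\Big(p_{a,t}-x_{a,t}^0-\frac{\beta w_{a,t}}{\sqrt2}\Big)_++(x_{a_t,t}^1-p_{a_t,t})_++\sqrt2\,\beta w_{a_t,t}.$$
Known arms contribute nothing to the right side. Take expectations and average over $t<T$.

The first term contributes at most $CK/\beta$, by Theorem 4(b) with $\alpha=\beta/(6\sqrt2)$. By Theorem 4(a) and Jensen's inequality, the second contributes at most
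$$C(K\varepsilon)^{1/3}\le C\big(1/\beta+\beta(K\varepsilon)^{2/3}\big).$$
By Theorem 5, summed over the arms, the third contributes at most
$$\sqrt2\,\beta\int_0^1\min\{1,CK\varepsilon u^{-\kappa}\}\,du\le C\beta(K\varepsilon)^{1/\kappa},$$
where $\kappa=2$ in general and $\kappa=3/2$ under the assumption of (c). This proves (a) and (c).

For (b), suppose first that $\beta\ge\varepsilon^{-1/4}$. Then $\beta\sqrt\varepsilon\ge1/\beta$, and Proposition 6(a) applies with $\delta=\min\{1/10,\beta\sqrt\varepsilon/2\}$. If $\beta<\varepsilon^{-1/4}$, then $1/\beta>\beta\sqrt\varepsilon$, and Proposition 6(b) applies with $\delta=\min\{1/10,1/\beta\}$. In both cases $R_T\ge c\delta$, which is the claimed bound. ∎
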